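# Superlinear convergence of a semismooth Newton method without compactness for some stochastic control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semismooth Newton (primal-dual active set) method for box-constrained problems with a Tikhonov term in which the control is adapted to a filtration. The Hessian of the remaining cost is in general neither compact nor regularizing, and the optimality equation can fail to be semismooth in every Lebesgue space. Under bounds on the Hessian that are uniform in the scenario, we prove Q-superlinear convergence in $L^2$ for possibly nonconvex problems. We assume a no-gap second order condition, a conditional form of strict complementarity, and a starting point that is close uniformly in the scenario. A strongly convex example shows that ordinary strict complementarity is not enough. For two convex problems with additive noise, we prove that the noise itself enforces the conditional form. The first is tracking for the stochastic heat equation with noise in every mode. The second is a linear stochastic differential equation with noise in every controlled direction and a strongly convex terminal cost. For the latter, the R-order is at least two.

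**Key words.** semismooth Newton method, stochastic optimal control, adapted controls, second order conditions, strict complementarity

**MSC codes.** 49M15, 93E20, 49K45, 60H15

## 1. Introduction

Let $(\Omega,\mathfrak F,(\mathfrak F_t)_{0\le t\le T},\mathbb P)$ be a filtered probability space satisfying the usual conditions. Let $(D,\nu)$ be a finite measure space with $L^2(D)$ separable, and set $Q=(0,T)\times D$. We consider

$$\text{(SP)}\qquad \min_{u\text{ adapted},\ \alpha\le u\le\beta}\ J(u):=\mathbb E\Big[\mathcal J_\omega(u(\omega))+\frac\kappa2\|u(\omega)\|_{L^2(Q)}^2\Big],$$

where $\kappa>0$, $-\infty<\alpha<\beta<\infty$, and $\mathcal J_\omega$ is the possibly nonconvex cost in the scenario $\omega$.

This is the abstract problem of Casas [2], posed on $X=\Omega\times Q$ with the progressive $\sigma$-algebra. In [2], the semismooth Newton method is shown to converge superlinearly under the no-gap second order condition and strict complementarity. The proof needs a gradient that maps $L^p(X)$ into $L^\infty(X)$ and has a compact derivative. A gain of integrability of this kind, the norm gap, underlies the function space theory from [7, 13] to the recent papers [3, 14]. Stochastic control lies outside this theory, because the state equation regularizes in time and space but not in $\omega$.

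The closest stochastic result known to us is due to Gobet and Grangereau [6]. They analyze Newton's method for convex problems with linear dynamics and no control constraints. We take from them the idea of measuring errors uniformly in $\omega$. With constraints this is not sufficient, since semismoothness fails in the uniform norms too (Example 2.8). Sampling in semismooth Newton methods and elliptic problems with random coefficients are treated in [5] and [10], respectively. Policy iteration [1] is a Newton method for a different equation, that of Hamilton–Jacobi–Bellman. We know of no superlinear convergence theorem for the method of [2, 7] in spaces of adapted controls.

We prove the following results, all under the uniform bounds (S1) stated below.

* The conclusion of [2] is false for (SP). The convergence can be merely linear for a strongly convex, strictly complementary problem (Theorem 2.9).
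* Superlinear convergence is restored by *conditional* strict complementarity, together with a no-gap second order condition (Theorem 2.5). A power rate in the complementarity condition gives an R-order greater than one (Theorem 2.6).
* For two standard convex problems with sufficiently nondegenerate additive noise, conditional strict complementarity holds for all $\kappa,\alpha,\beta$. No assumption on the solution remains (Theorems 3.3 and 3.4).

Causality takes the place of compactness in the proof. Seen from time $t$, the Newton remainder has a future part and a past part. The future part is small. The past part is not, but it enters through a Volterra operator. Our applications have additive noise; diffusion coefficients that depend on the state or the control are not covered.

Section 2 contains the abstract theory and section 3 the applications. The estimate that turns noise into complementarity is proved in the appendix.

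## 2. A semismooth Newton method for (SP)

### 2.1. Analysis of (SP)

We equip $X$ with the measure $\mu=\mathbb P\otimes dt\otimes\nu$. Its $\sigma$-algebra $\mathcal S$ is the product of the progressive $\sigma$-algebra and that of $D$, and "adapted" means $\mathcal S$-measurable.

We write $\|v\|_r$ for the norm of $L^r(X)$ and $|v|_r$ for the random variable $\|v(\omega)\|_{L^r(Q)}$. We denote by $\mathbb E_t\xi$ the càdlàg version of $\mathbb E[\xi\,|\,\mathfrak F_t]$. The conditional expectation onto $\mathcal S$ is denoted by $\Pi$, so that $(\Pi g)(t,x)=\mathbb E_t[g(t,x)]$ a.e. In pointwise inequalities on $X$, $t$ is the time coordinate.

**(S1)** For every $\omega$, the functional $\mathcal J_\omega:L^2(Q)\to\mathbb R$ is of class $C^2$, with gradient $\Phi_\omega$. It is measurable in $\omega$, and $\mathbb E(|\mathcal J_\omega(0)|+|\Phi_\omega(0)|_2^2)<\infty$. There are $p\in[1,2]$ and $M>0$ such that, for all $\omega$ and all $u,v,w\in L^2(Q)$,

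$$|\Phi_\omega'(u)v|_\infty\le M|v|_p,\qquad |[\Phi'_\omega(u)-\Phi'_\omega(w)]v|_\infty\le M|u-w|_p|v|_p .$$

Hypothesis (S1) is in force throughout this section. We set
$$\|v\|_*=\operatorname*{ess\,sup}_{\omega}|v|_p,\qquad \Phi(u)=\Pi[\Phi_\omega(u)],\qquad \Phi'(u)v=\Pi[\Phi_\omega'(u)v],\qquad q=-\frac1\kappa\Phi .$$
By dominated convergence, $J$ is twice Gâteaux differentiable on $L^2(X)$, with
$$J'(u)v=\int_X(\kappa u+\Phi(u))v\,d\mu,\qquad J''(u)v^2=\int_X(\kappa v+\Phi'(u)v)v\,d\mu .$$
With $C_0=M/\kappa$, hypothesis (S1) gives

$$\begin{gathered}|q'(u)v|\le C_0\,\mathbb E_t|v|_p,\qquad |q(u)-q(w)|\le C_0\,\mathbb E_t|u-w|_p,\\ |q(u)-q(w)-q'(u)(u-w)|\le C_0\,\mathbb E_t|u-w|_p^2 .\end{gathered}\tag{2.1}$$

Let $\bar u$ be a stationary point, that is, $\bar u=\operatorname{Proj}_{[\alpha,\beta]}(\bar q)$ with $\bar q=q(\bar u)$. Define
$$d=\min\{|\bar q-\alpha|,|\bar q-\beta|\},\qquad \sigma_\varepsilon(t)=\nu\{x:d(t,x)\le\varepsilon\},$$
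$$\theta(\varepsilon)=\sup_{0\le t\le T}\Big\|\mathbb E_t\int_t^T\sigma_\varepsilon(s)\,ds\Big\|_{L^\infty(\Omega)} .$$
Strict complementarity in the sense of [2] means $\mu\{d=0\}=0$. We use the following stronger condition.

**(S2)** *Conditional strict complementarity:* $\theta(\varepsilon)\to0$ as $\varepsilon\to0$.

The two conditions coincide if $\Omega$ is a single point. Condition (S2) allows individual paths of $\bar q$ to stay near a bound for a long time, as Brownian paths do.

Put $\mathbb I_u=\{\alpha<q(u)<\beta\}$. Under (S2), the cone of critical directions at $\bar u$ is the space $L^2(\mathbb I_{\bar u})$ of functions vanishing outside $\mathbb I_{\bar u}$.

**(S3)** There is $\delta>0$ such that $J''(\bar u)v^2\ge\delta\|v\|_2^2$ for all $v\in L^2(\mathbb I_{\bar u})$.

The next lemma is classical. It consists of the martingale form of Carleson's embedding and Khas'minskii's moment bound [9].

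**Lemma 2.1.** *For $\xi\in L^2(\Omega)$ and every integer $k\ge1$,*
$$\|\chi_{\{d\le\varepsilon\}}\mathbb E_t\xi\|_2^2\le4\theta(\varepsilon)\,\mathbb E\xi^2,\qquad \mathbb E\Big(\int_0^T\sigma_\varepsilon\,dt\Big)^k\le k!\,\theta(\varepsilon)^k.\tag{2.2}$$

*Proof.* Every nonnegative, nondecreasing adapted process $Y$ satisfies
$$\mathbb E\int_0^T\sigma_\varepsilon Y\,dt\le\theta(\varepsilon)\,\mathbb EY_T.$$
For $Y=\sum_i\xi_i\chi_{(t_i,T]}$, with $\xi_i\ge0$ measurable with respect to $\mathfrak F_{t_i}$, this follows from the definition of $\theta$. The general case follows by monotone approximation.

The choice $Y_t=\sup_{s\le t}|\mathbb E_s\xi|^2$ and Doob's inequality give the first estimate. The choice $Y_t=k(\int_0^t\sigma_\varepsilon\,ds)^{k-1}$ and induction give the second. ∎

**Lemma 2.2.** *Assume* (S2) *and* (S3), *and put $\delta_0=\frac12\min\{\delta,\kappa\}$. There are $\varepsilon_0,\rho_0>0$ such that the set $\mathbb I^0=\mathbb I_{\bar u}\cup\{d\le\varepsilon_0\}$ has the following property. If $u\in L^2(X)$ and $\|u-\bar u\|_*\le\rho_0$, then $\mathbb I_u\subset\mathbb I^0$ and*
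$$J''(u)v^2\ge\delta_0\|v\|_2^2\qquad\forall v\in L^2(\mathbb I^0).$$

*Proof.* If $v=v_1+v_2$ with disjoint supports, then
$$J''(u)v^2=J''(u)v_1^2+\kappa\|v_2\|_2^2+\int_Xv_2\,\Phi'(u)(2v_1+v_2)\,d\mu.\tag{2.3}$$
Take $u=\bar u$ and $v_1=\chi_{\mathbb I_{\bar u}}v$. Then $v_2$ is supported in $\{d\le\varepsilon_0\}$. By (2.1) and (2.2), the last integral is bounded in modulus by $C\theta(\varepsilon_0)^{1/2}\|v\|_2^2$. Moreover, (S1) gives
$$|[J''(u)-J''(\bar u)]v^2|\le C\|u-\bar u\|_*\|v\|_2^2.$$
This proves the coercivity for small $\varepsilon_0$ and $\rho_0$. The inclusion holds if $C_0\rho_0\le\varepsilon_0$. ∎

As a consequence, (S3) is a no-gap condition.

**Proposition 2.3.** *Under* (S2), *condition* (S3) *holds if and only if there are $c,\rho>0$ such that $J(u)\ge J(\bar u)+c\|u-\bar u\|_2^2$ for all feasible $u$ with $\|u-\bar u\|_*\le\rho$.*

*Proof.* Assume (S3). Put $v=u-\bar u$, $v_1=\chi_{\mathbb I^0}v$, and $v_2=v-v_1$. Stationarity gives $J'(\bar u)v\ge\kappa\varepsilon_0\|v_2\|_1$. For $\rho\le\rho_0$ and $\tilde u$ between $\bar u$ and $u$, (2.3) and Lemma 2.2 give
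$$J''(\tilde u)v^2\ge\delta_0\|v\|_2^2-2M\rho\|v_2\|_1.$$
Taylor's formula yields the growth if $M\rho\le\kappa\varepsilon_0$.

Conversely, let $v$ be bounded and supported in $\mathbb I_{\bar u}\cap\{d>\varepsilon\}$ for some $\varepsilon>0$. Then $J'(\bar u)v=0$ and $\bar u+sv$ is feasible for small $|s|$. Hence $J''(\bar u)v^2\ge2c\|v\|_2^2$. Such functions are dense in $L^2(\mathbb I_{\bar u})$. ∎

### 2.2. Convergence of the method

We apply Algorithm 2 of [2], without modification, to the equation $u-\operatorname{Proj}_{[\alpha,\beta]}(q(u))=0$.

**Algorithm 1.** Choose $u_0\in L^2(X)$. For $j=0,1,\dots$, set $\chi_j=\chi_{\mathbb I_{u_j}}$ and compute $u_{j+1}$ from the linear equation
$$u_{j+1}=\operatorname{Proj}_{[\alpha,\beta]}(q(u_j))+\chi_j\,q'(u_j)(u_{j+1}-u_j).$$

The next lemma converts coercivity in $L^2(X)$ into a causal estimate along each scenario.

**Lemma 2.4.** *Assume* (S2) *and* (S3), *and let $u$ be as in Lemma 2.2. For every $g\in L^2(X)$, the equation $w-\chi_{\mathbb I_u}q'(u)w=g$ has a unique solution $w\in L^2(X)$. With $G(t)=\mathbb E_t|g|_p^2$, it satisfies*
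$$\mathbb E_t|w|_p^2\le C\Big(G(t)+\int_0^tG(s)\,ds\Big),\tag{2.4}$$
$$\|w\|_2\le C\|g\|_2,\qquad \big\||w|_p\big\|_{L^k(\Omega)}\le C\big\||g|_p\big\|_{L^k(\Omega)}\quad(k\ge2).\tag{2.5}$$
*The constant $C$ is independent of $u$, $g$, $t$, and $k$.*

*Proof.* Write $w=g+v$. The equation says that $v\in L^2(\mathbb I_u)$ and
$$\kappa v+\chi_{\mathbb I_u}\Phi'(u)(g+v)=0.\tag{2.6}$$
Lemma 2.2 and the Lax–Milgram theorem give existence, uniqueness, and the first estimate in (2.5).

Fix $t$ and $A\in\mathfrak F_t$. Let $v^-$ and $v^+$ be the parts of $v$ before and after time $t$. The function $\chi_Av^+$ is adapted, so we may test (2.6) with it. Since $\Phi_\omega'$ acts scenario by scenario, we obtain
$$\begin{aligned}\delta_0\,\mathbb E[\chi_A|v^+|_2^2]\le J''(u)(\chi_Av^+)^2&=-\mathbb E\Big[\chi_A\int_Qv^+\,\Phi'_\omega(u)(g+v^-)\Big]\\&\le C\,\mathbb E\big[\chi_A|v^+|_2\,|g+v^-|_p\big].\end{aligned}$$
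By the Cauchy–Schwarz inequality,
$$\mathbb E[\chi_A|v^+|_2^2]\le C\,\mathbb E[\chi_A(|g|_p^2+|v^-|_2^2)].$$
The variable $V(t)=|v^-|_2^2=\int_0^t\|v(s)\|^2_{L^2(D)}ds$ is $\mathfrak F_t$-measurable, and $A$ is arbitrary. Hence
$$\mathbb E_t|v|_2^2\le C\,(G(t)+V(t)).\tag{2.7}$$

On the other hand, (2.6) and (2.1) give $|v|\le C_0\mathbb E_t|g+v|_p$. Together with (2.7), this shows that almost surely $V'\le C(G+V)$ a.e. in $(0,T)$. By Gronwall's lemma,
$$V(t)\le C\int_0^tG\,ds.$$
Inserting this in (2.7) proves (2.4). For $t=T$ it gives $|v|_2^2\le C\int_0^TG\,ds$. The second estimate in (2.5) follows from Minkowski's and Jensen's inequalities in $L^{k/2}(\Omega)$. ∎

**Theorem 2.5.** *Let* (S1) *hold, and let $\bar u$ be a stationary point satisfying* (S2) *and* (S3). *There is $\rho>0$ such that Algorithm 1 is well defined whenever $\|u_0-\bar u\|_*\le\rho$. Its iterates satisfy*
$$\|u_{j+1}-\bar u\|_2\le c_j\|u_j-\bar u\|_2\quad\text{with }c_j\to0,\qquad\text{and}\qquad\|u_j-\bar u\|_\infty^{1/j}\to0 .$$

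*Proof.* *Step 1. The error equation.* Put $w_j=u_j-\bar u$ and suppose that $\|w_j\|_*\le\rho_0$. By Lemma 2.4, $u_{j+1}$ is well defined. A direct computation gives
$$w_{j+1}-\chi_jq'(u_j)w_{j+1}=g_j:=r_j+\chi_jn_j,\tag{2.8}$$
where
$$r_j=\operatorname{Proj}_{[\alpha,\beta]}(q(u_j))-\operatorname{Proj}_{[\alpha,\beta]}(\bar q)-\chi_j(q(u_j)-\bar q),\qquad n_j=q(u_j)-\bar q-q'(u_j)w_j .$$
The projection is nondecreasing and nonexpansive, and it is affine on each component of $\mathbb R\setminus\{\alpha,\beta\}$. Therefore
$$|r_j|\le|q(u_j)-\bar q|\,\chi_{\{d\le|q(u_j)-\bar q|\}}.\tag{2.9}$$
Set $\varepsilon_j=C_0\|w_j\|_*$ and $\eta_j=\theta(\varepsilon_j)+\varepsilon_j^2$. By (2.1),
$$|g_j|\le C\,(\chi_{\{d\le\varepsilon_j\}}+\varepsilon_j)\,\mathbb E_t|w_j|_p.\tag{2.10}$$
Now (2.2) and (2.5) yield
$$\|w_{j+1}\|_2\le C\eta_j^{1/2}\|w_j\|_2.\tag{2.11}$$
The factor $\eta_j$ depends on $\|w_j\|_*$, which (2.11) does not control.

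*Step 2. A Volterra inequality.* Let
$$N_j(t)=\big\|\mathbb E_t|w_j|_p^2\big\|_{L^\infty(\Omega)}.$$
This function is nondecreasing, and $N_j(T)=\|w_j\|_*^2$. Since $p\le2$, (2.10) gives
$$|g_j|_p^2\le C\int_0^T(\sigma_{\varepsilon_j}(s)+\varepsilon_j^2)N_j(s)\,ds .$$
Apply $\mathbb E_t$. On $(0,t)$ use $\sigma_{\varepsilon_j}\le\nu(D)$, and on $(t,T)$ use the definition of $\theta$. This gives
$$\mathbb E_t|g_j|_p^2\le C\int_0^tN_j\,ds+C\eta_jN_j(T).$$
By (2.4),
$$N_{j+1}(t)\le C_1\int_0^tN_j(s)\,ds+C_1\eta_jN_j(T).$$
In Bielecki's weighted norms $[N]_\lambda=\sup_te^{-\lambda t}N(t)$, this becomes
$$[N_{j+1}]_\lambda\le C_1\Big(\frac1\lambda+e^{\lambda T}\eta_j\Big)[N_j]_\lambda\qquad\forall\lambda>0.\tag{2.12}$$

*Step 3. Conclusion.* Take $\lambda_0=4C_1$. By (S2), there is $\rho_1\in(0,\min\{\rho_0,1\}]$ such that $\|w_j\|_*\le\rho_1$ implies $C_1e^{\lambda_0T}\eta_j\le\frac14$. Let $\rho=e^{-\lambda_0T/2}\rho_1$. By induction, all iterates are well defined and
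$$[N_j]_{\lambda_0}\le2^{-j}\rho^2,\qquad\|w_j\|_*^2\le2^{-j}\rho_1^2.$$
Thus $\eta_j\to0$, and (2.11) proves the first assertion.

Since $\eta_j\to0$, (2.12) gives $\limsup_jN_j(T)^{1/j}\le C_1/\lambda$ for every $\lambda>0$. Hence $\|w_j\|_*^{1/j}\to0$. Finally, (2.8), (2.10), and (2.1) imply
$$|w_{j+1}|\le C\,\mathbb E_t\big(|w_j|_p+|w_{j+1}|_p\big),\tag{2.13}$$
which proves the second assertion. ∎

**Theorem 2.6.** *In the situation of Theorem 2.5, suppose that $\theta(\varepsilon)\le C\varepsilon^\gamma$ for some $\gamma\in(0,1]$. Then, for every $k<\infty$ and $1<b<1+\gamma/p$,*
$$\big\||u_j-\bar u|_\infty\big\|_{L^k(\Omega)}\le\exp(-b^j)\qquad\text{for all large }j .$$
*In particular, the R-order in $L^k(X)$ is at least $1+\gamma/p$.*

*Proof.* We may assume that $k\ge2$ is an integer. Fix $c$ with $b<c<1+\gamma/p$, so that $c<2$, and put $\gamma'=p(c-1)<\gamma$. Define
$$Y=\sup_{\varepsilon>0}\varepsilon^{-\gamma'}\int_0^T\sigma_\varepsilon\,dt\le T\nu(D)+\sum_{i\ge0}2^{(i+1)\gamma'}\int_0^T\sigma_{2^{-i}}\,dt .$$
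By (2.2), $\|Y\|_{L^k(\Omega)}\le Ck$, with $C$ independent of $k$.

Let $a_j=|w_j|_p\le1$ and $a_j^*=\sup_t\mathbb E_ta_j$. From (2.9) and (2.1),
$$|r_j|_p\le CY^{1/p}(a_j^*)^c,\qquad|n_j|_p\le C\sup_t\mathbb E_t(a_j^c) .$$
By (2.5) and the inequalities of Hölder and Doob, there is $C_2\ge1$, independent of $j$ and $k$, such that
$$\|a_{j+1}\|_{L^k(\Omega)}\le C_2k\,\|a_j\|^c_{L^{4k}(\Omega)} .$$
Each step loses integrability. We therefore iterate $i$ times and end with the uniform norm:
$$\|a_{l+i}\|_{L^k(\Omega)}\le\Big[(C_2\,4^ik)^{1/(c-1)}\|w_l\|_*\Big]^{c^i}.$$

Choose $\vartheta\in(0,1)$ with $c^{1-\vartheta}>b$, and take $l=\lceil\vartheta j\rceil$ and $i=j-l$. Since $\|w_l\|_*^{1/l}\to0$, the bracket is at most $e^{-1}$ for large $j$. Thus
$$\|a_j\|_{L^k(\Omega)}\le\exp\big(-c^{(1-\vartheta)j-1}\big).$$
The assertion follows from (2.13) and Doob's inequality. ∎

The starting point has to be close to $\bar u$ in almost every scenario. For convex problems, gradient steps provide such a point.

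**Proposition 2.7.** *Let every $\mathcal J_\omega$ be convex, and let $0<s\le(\kappa+M(T\nu(D))^{1/p})^{-1}$. For any feasible $u^0$, the iterates*
$$u^{k+1}=\operatorname{Proj}_{[\alpha,\beta]}\big(u^k-s(\kappa u^k+\Phi(u^k))\big)$$
*converge R-linearly in $L^\infty(X)$ to the solution $\bar u$ of* (SP).

*Proof.* Put $w^k=u^k-\bar u$, $\varrho=1-s\kappa$, and $K=\int_0^1\Phi'(\bar u+\vartheta w^k)\,d\vartheta$. Then $|w^{k+1}|\le|(\varrho-sK)w^k|$, and $\varrho-sK$ has norm at most $\varrho$ in $L^2(X)$. Define
$$a_k(t)=\|\chi_{(0,t)}w^k\|_\infty,\qquad b_k(t)=\big\|\mathbb E_t|\chi_{(t,T)}w^k|_2^2\big\|^{1/2}_{L^\infty(\Omega)},\qquad I_k(t)=\|a_k\|_{L^2(0,t)} .$$
Up to time $t$ we have $|Kw^k|\le C(b_k(t)+I_k(t))$. Hence
$$a_{k+1}\le\varrho a_k+C(b_k+I_k).$$
For $A\in\mathfrak F_t$ and $\zeta=\chi_A\chi_{(t,T)}$, we have
$$\zeta(\varrho-sK)w^k=\zeta(\varrho-sK)(\zeta w^k)-s\zeta K(\chi_{(0,t)}w^k).$$
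Therefore $\|\zeta w^{k+1}\|_2\le(\varrho b_k(t)+CI_k(t))\,\mathbb P(A)^{1/2}$, that is,
$$b_{k+1}\le\varrho b_k+CI_k.$$
Since $[I_k]_\lambda\le\lambda^{-1/2}[a_k]_\lambda$, we obtain
$$\begin{pmatrix}[a_{k+1}]_\lambda\\ [b_{k+1}]_\lambda\end{pmatrix}\le\begin{pmatrix}\varrho+C\lambda^{-1/2}&C\\ C\lambda^{-1/2}&\varrho\end{pmatrix}\begin{pmatrix}[a_k]_\lambda\\ [b_k]_\lambda\end{pmatrix}.$$
The spectral radius of this matrix tends to $\varrho<1$ as $\lambda\to\infty$. ∎

### 2.3. Two counterexamples

In this subsection, $D$ is a point of unit mass, $T=\kappa=p=1$, and $[\alpha,\beta]=[0,1]$. The first example shows that Theorem 2.5 does not follow from the usual convergence theorem for semismooth equations.

*Example* 2.8. Let $W$ be a Brownian motion with its augmented filtration, let $\bar u=\operatorname{Proj}_{[0,1]}(W)$, and set
$$\mathcal J_\omega(u)=\frac12\Big(\int_0^1(u-\bar u)\,dt\Big)^2-\int_0^1Wu\,dt .$$
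Then $q(\bar u+v)=W-\mathbb E_t\int_0^1v\,ds$, and (S1)–(S3) hold with $\theta(\varepsilon)\le C\varepsilon$.

Let $r$ be the remainder in (2.8) at the point $\bar u+v$. Semismoothness with respect to the derivative used in Algorithm 1 would mean $r=o(v)$. However, $|r|=W$ wherever $0<W<\min\{1,\mathbb E_t\int_0^1v\,ds\}$.

Take $v=\chi_A\chi_{(1/2,1)}$, where $A\in\mathfrak F_{1/2}$, $A\subset\{|W_{1/2}|\le1\}$, and $\mathbb P(A)\to0$. On $A$, the conditional expected time that $W$ spends in $(\frac14,\frac12)$ after time $\frac12$ is bounded below. Hence $\|r\|_k\ge c\|v\|_k$ for every $k<\infty$.

Next take $v\equiv\varepsilon<1$. With positive probability, $W$ stays in $(\varepsilon/2,\varepsilon)$ during $(\frac12,1)$. Hence $\|r\|_\infty\ge\|r\|_*\ge\varepsilon/4$. Thus semismoothness fails in all these norms.

The second example shows that (S2) cannot be replaced by ordinary strict complementarity. The active set moves by at most one cell per iteration, as is familiar from discrete obstacle problems; see [11] for mesh-dependent iteration counts. The point is that a filtration can accommodate an infinite chain of such cells, although in each scenario the Hessian has a uniformly bounded kernel.

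**Theorem 2.9.** *There is a quadratic problem* (SP) *satisfying* (S1), *with $J''v^2\ge\frac34\|v\|_2^2$ on $L^2(X)$ and $\mu\{d=0\}=0$, that has the following property. Algorithm 1 converges from every $u_0\in L^2(X)$, but every $L^\infty(X)$-neighborhood of $\bar u$ contains a feasible $u_0$ for which*
$$\liminf_{j\to\infty}\|u_j-\bar u\|_2^{1/j}\ge2^{-7}.$$

*Proof.* *Step 1. The problem.* Let $\Omega$ be the set of odd positive integers, with $\mathbb P\{\omega\}=c_0\omega^{-2}$. For $i\ge1$, let $2^{\ell_i}$ be the largest power of two dividing $i$, and put
$$A_i=\{\omega\in\Omega:|\omega-i|<2^{\ell_i}\},\qquad T_i=[2^{-\ell_i-1},2^{-\ell_i}),\qquad X_i=A_i\times T_i .$$
The sets $A_i$ with $\ell_i=\ell$ form a partition of $\Omega$, which becomes finer as $\ell$ decreases. Let this partition generate $\mathfrak F_t$ for $2^{-\ell-1}\le t<2^{-\ell}$. Let $\mathfrak F_0$ be trivial and $\mathfrak F_1=\mathfrak F_{1/2}$. The cells $X_i$ belong to $\mathcal S$ and partition $X$.

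With $m_i(u)=\chi_{A_i}(\omega)\int_{T_i}u\,dt$ and $m_0=0$, define
$$\mathcal J_\omega(u)=-\frac12m_1(u)-\frac14\sum_{i\ge1}m_i(u)\,m_{i+1}(u).$$
At most two terms of the sum are nonzero, and (S1) holds with $M=\frac14$. We have $q(u)=\frac12\chi_{X_1}+Ru$, where
$$Ru=\tfrac14\,\mathbb E[m_{i-1}(u)+m_{i+1}(u)\,|\,A_i]\quad\text{on }X_i .$$
The operator $R$ preserves positivity and has norm at most $\frac14$ in both $L^2(X)$ and $L^\infty(X)$. This gives the coercivity.

*Step 2. The solution.* The function $\bar u=\frac12\sum_{k\ge0}R^k\chi_{X_1}$ satisfies $q(\bar u)=\bar u$ and $0\le\bar u\le\frac23$, so it is the solution. It takes a constant value $\bar u_i$ on $X_i$, and $\bar u_i\to0$. Moreover, $\bar u_1\ge\frac12$ and
$$\bar u_i\ge b_i\bar u_{i-1},\qquad b_i=\tfrac14|T_{i-1}|\,\mathbb P(A_{i-1}|A_i)\qquad(i\ge2).$$

If $i$ is odd, then $A_i=\{i\}\subset A_{i-1}$, so $b_i=2^{-\ell_{i-1}-3}$.

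If $i$ is even, then $A_{i-1}=\{i-1\}\subset A_i$. The set $A_i$ has $2^{\ell_i}$ elements, each of probability at most $4^{\ell_i}\mathbb P\{i-1\}$. Hence $b_i\ge2^{-3\ell_i-3}$.

Since $\ell_1+\dots+\ell_i\le i$, we get $\bar u_i\ge2^{-7i}$. In particular, $d>0$ everywhere.

*Step 3. The iterates.* Every Newton equation is uniquely solvable because $\|R\|\le\frac14$. From (2.8) and (2.9), with $n_j=0$, we get $\|w_{j+1}\|_2\le\frac13\|w_j\|_2$.

Now let $u_0=\chi_{X_1\cup\dots\cup X_N}\bar u$, which tends to $\bar u$ uniformly as $N\to\infty$. Suppose that $u_j=0$ on $X_i$ for all $i>N+j$. Then $q(u_j)=0$ on $X_i$ for all $i>N+j+1$, so $\chi_j=0$ and $u_{j+1}=0$ on these cells. By induction,
$$\|u_j-\bar u\|_2\ge\bar u_{N+j+1}\,\mu(X_{N+j+1})^{1/2}.$$
Since $\mu(X_i)\ge c_0/(2i^3)$, the assertion follows. ∎

## 3. Application of Algorithm 1 to some stochastic control problems

In this section, $W_1,W_2,\dots$ are independent Brownian motions on their canonical space, and $(\mathfrak F_t)$ is their augmented filtration. All other data are deterministic. Solutions are understood in the mild sense; see [4].

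### 3.1. A semilinear stochastic parabolic problem with distributed control

Let $D\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain. Let $\mathcal J_\omega(u)=\int_QL(x,t,y_u)\,dx\,dt$, where $y_u$ solves
$$dy+(-\Delta y+f(x,t,y))\,dt=u\,dt+\sum_kh_k\,dW_k,\qquad y|_{\partial D}=0,\qquad y(0)=y_0 .\tag{3.1}$$
We assume that $y_0\in L^2(D)$ and $\sum_k\|h_k\|^2_{L^2(D)}<\infty$.

**(A1)** The Carathéodory functions $f$ and $L$ are of class $C^3$ in $y$. Their values at $y=0$ and their $y$-derivatives of orders one, two, and three are bounded.

**Theorem 3.1.** *Under* (A1), *hypothesis* (S1) *holds with $p=2$. Hence Theorem 2.5 applies at every stationary point that satisfies* (S2) *and* (S3).

*Proof.* Subtracting the stochastic convolution turns (3.1) into a deterministic equation for each $\omega$. This gives the measurability and integrability required in (S1).

Consider a forward or backward linear heat equation with bounded potential, zero data, and source $F$. By comparison, its solution is bounded by a constant times the convolution of $|F|$ with the Gauss kernel. For $n\le3$, this kernel belongs to $L^{3/2}((0,T)\times\mathbb R^n)$. By Young's inequality, the solution operator is bounded
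$$\text{from }L^2(Q)\text{ to }L^6(Q)\qquad\text{and}\qquad\text{from }L^3(Q)\text{ to }L^\infty(Q).\tag{3.2}$$

We have $\Phi_\omega(u)=\varphi$ and $\Phi_\omega'(u)v=\eta$, where, with zero data,
$$\begin{aligned}(-\partial_t-\Delta+f_y)\varphi&=L_y,\\ (\partial_t-\Delta+f_y)z&=v,\\ (-\partial_t-\Delta+f_y)\eta&=(L_{yy}-\varphi f_{yy})z .\end{aligned}$$
The coefficients are evaluated at $y_u$. By (A1) and (3.2), uniformly in $\omega$,
$$|\varphi|_\infty\le C,\qquad|z|_6+|\eta|_\infty\le C|v|_2,\qquad|y_u-y_w|_6+|\varphi_u-\varphi_w|_\infty\le C|u-w|_2 .$$

Subtract the equations for $z$ at $u$ and at $w$, and then those for $\eta$. In both cases, the source has $L^3(Q)$-norm at most $C|u-w|_2|v|_2$. By (3.2), this proves the Lipschitz bound in (S1). In the same way, the first order Taylor remainders of $y_u$ and $\varphi_u$ are $O(|v|_2^2)$ in $L^\infty(Q)$, which justifies the differentiations. ∎

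### 3.2. Two convex problems in which the noise enforces (S2)

Let $H$ be a Hilbert space, $S$ a $C_0$-semigroup on $H$, and $B\in\mathcal L(L^2(D),H)$. Let $y_0\in H$ and $\sum_k\|h_k\|_H^2<\infty$. We consider
$$y_u(t)=S(t)y_0+\int_0^tS(t-s)Bu(s)\,ds+Z(t),\qquad Z(t)=\sum_k\int_0^tS(t-s)h_k\,dW_k(s),$$
$$\mathcal J_\omega(u)=\int_0^TL(t,y_u(t))\,dt+L_T(y_u(T)),$$
in the following two cases.

**(A2)** *A stochastic differential equation.* Here $H=\mathbb R^n$, $S(t)=e^{tA}$, and $D=\{1,\dots,m\}$ with the counting measure. The columns $b_i$ of $B$ are nonzero and belong to the span of the $h_k$. The functions $L(t,\cdot)$ and $L_T$ are convex and of class $C^2$, and their Hessians are bounded and Lipschitz uniformly in $t$. Moreover, $L$ and $\nabla L$ are continuous, and $L_T$ is strongly convex.

**(A3)** *The stochastic heat equation.* Here $D$ is as in section 3.1, $H=L^2(D)$, $B=I$, and $S$ is the Dirichlet heat semigroup. Each $h_k$ is a nonzero multiple of $e_k$, where $(e_k)$ is an orthonormal basis of eigenfunctions of $-\Delta$ with eigenvalues $\lambda_1\le\lambda_2\le\dots$. Moreover, $L_T=0$ and $L(t,y)=\frac12\|y-y_d(t)\|_H^2$ with $y_d\in L^2(Q)$.

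Under (A2), hypothesis (S1) holds with $p=1$, because $\sup_t\|y_u(t)-y_w(t)\|_H\le C|u-w|_1$. Under (A3), it holds with $p=2$ by (3.2). In both cases, $J''(u)v^2\ge\kappa\|v\|_2^2$. Hence (SP) has a unique solution $\bar u$, with state $\bar y$, and (S3) holds.

We need the feedback form of $\bar u$, which we obtain by the usual monotonicity argument for forward-backward systems; cf. [12]. For $t<T$ and $z\in H$, consider the same problem on $(t,T)$ with initial state $z$ and with controls adapted to the increments of the noise after $t$. Let $y^{t,z}$ be its optimal state, and put
$$\Lambda(t,z)=\mathbb E\Big[\int_t^TS(s-t)^*\nabla L(s,y^{t,z}(s))\,ds+S(T-t)^*\nabla L_T(y^{t,z}(T))\Big].$$

We use hats for the differences of quantities belonging to two initial states. Thus
$$\hat y=S(\cdot-t)\hat z+\tilde y,\qquad\tilde y(s)=\int_t^sS(s-r)B\hat u(r)\,dr.$$
Adding the two variational inequalities gives
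$$\kappa\|\hat u\|_2^2+\mathbb E\Big[\int_t^T\langle\widehat{\nabla L},\tilde y\rangle\,ds+\langle\widehat{\nabla L_T},\tilde y(T)\rangle\Big]\le0,\tag{3.3}$$
or, equivalently,
$$\kappa\|\hat u\|_2^2+\mathbb E\Big[\int_t^T\langle\widehat{\nabla L},\hat y\rangle\,ds+\langle\widehat{\nabla L_T},\hat y(T)\rangle\Big]\le\langle\hat\Lambda,\hat z\rangle.\tag{3.4}$$
The expectation in (3.4) is nonnegative, and $\|\hat\Lambda\|_H\le C(\|\hat z\|_H+\|\hat u\|_2)$. Hence $\|\hat u\|_2\le C\|\hat z\|_H$ and, uniformly in $t$,
$$\|B^*\hat\Lambda\|_{L^\infty(D)}\le C\|\hat z\|_H.\tag{3.5}$$
In case (A3), the last step uses $\|S(s)\|_{\mathcal L(L^2,L^\infty)}\le Cs^{-n/4}$.

For fixed $t$, the probability space is the product of the past of the noise and its future increments. By Fubini's theorem, for almost every past, the restriction of $\bar u$ to $(t,T)$ satisfies the projection formula of the problem with initial state $\bar y(t)$. By convexity, it solves that problem. Therefore, for a.e. $t$,
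$$\bar q(t)=-\frac1\kappa B^*\Lambda(t,\bar y(t))\quad\text{almost surely}.\tag{3.6}$$

The next lemma, proved in the appendix, reduces (S2) to a property of $\Lambda$.

**Lemma 3.2.** *Assume* (A2) *or* (A3). *Let $h$ be a finite linear combination of the $h_k$, let $D_0\subset D$ be measurable, and let $T_0\le T$ and $c>0$. Suppose that*
$$|B^*[\Lambda(s,z+ah)-\Lambda(s,z)]|\ge c|a|\quad\text{a.e. in }D_0\tag{3.7}$$
*for all $s<T_0$, $z\in H$, and $a\in\mathbb R$. Then there is a constant $C$ such that*
$$\mathbb E_t\int_t^{T_0}\nu\{x\in D_0:d(s,x)\le\varepsilon\}\,ds\le C\varepsilon\qquad\forall t<T_0,\ \forall\varepsilon>0 .$$

In the next two theorems, $\kappa>0$ and $\alpha<\beta$ are arbitrary. Algorithm 1 is started at any $u_0$ with $\|u_0-\bar u\|_*$ sufficiently small. By Proposition 2.7, finitely many projected gradient steps from any feasible control produce such a point.

**Theorem 3.3.** *Under* (A2), *$\theta(\varepsilon)\le C\varepsilon$. Algorithm 1 converges Q-superlinearly in $L^2(X)$, R-superlinearly in $L^\infty(X)$, and with R-order at least two in $L^k(X)$ for every $k<\infty$.*

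*Proof.* We have $\hat z=e^{-(T-t)A}(\hat y(T)-\tilde y(T))$. Hence (3.4) and the strong convexity of $L_T$ give
$$\langle\hat\Lambda,\hat z\rangle\ge\kappa\|\hat u\|_2^2+c\,\mathbb E\|\hat y(T)\|_H^2\ge c'\|\hat z\|_H^2 ,$$
with $c'>0$ independent of $t$. The choice $\hat z=ab_i$ proves (3.7) with $h=b_i$, $D_0=\{i\}$, and $T_0=T$. Summing the estimate of Lemma 3.2 over $i$ gives $\theta(\varepsilon)\le C\varepsilon$. Now apply Theorems 2.5 and 2.6 with $\gamma=p=1$. ∎

**Theorem 3.4.** *Under* (A3), *condition* (S2) *holds. Algorithm 1 converges Q-superlinearly in $L^2(X)$ and R-superlinearly in $L^\infty(X)$.*

*Proof.* We show that the control cannot compensate a perturbation of high frequency. Take $\hat z=ae_k$. In (3.3) we then have $\widehat{\nabla L}=ae^{-\lambda_k(\cdot-t)}e_k+\tilde y$. Therefore
$$\kappa\|\hat u\|_2^2\le|a|\,\mathbb E\int_t^T\frac{e^{-\lambda_k(s-t)}}{2\lambda_k}|\langle\hat u(s),e_k\rangle|\,ds\le|a|(2\lambda_k)^{-3/2}\|\hat u\|_2 .$$
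Moreover,
$$\hat\Lambda=a\,\frac{1-e^{-2\lambda_k(T-t)}}{2\lambda_k}\,e_k+\mathbb E\int_t^TS(s-t)\tilde y(s)\,ds .$$
The last term is bounded in $L^\infty(D)$ by $C\|\hat u\|_2\le C_3|a|\lambda_k^{-3/2}$.

Fix $T_0<T$ and put $c_1=\frac12(1-e^{-2\lambda_1(T-T_0)})$. Then (3.7) holds with $h=e_k$ and $c=C_3\lambda_k^{-3/2}$ on the set
$$D_k=\{x\in D:c_1|e_k(x)|\ge2C_3\lambda_k^{-1/2}\}.$$

We claim that these sets cover $D$. The diagonal of the heat kernel, $P_s(x)=\sum_ke^{-\lambda_ks}e_k(x)^2$, satisfies $(4\pi s)^{n/2}P_s(x)\le1$, and this quantity tends to $1$ as $s\to0$ at each $x\in D$; see [8]. Integrating the upper bound gives $\sum_ke^{-\lambda_ks}\le Cs^{-n/2}$. If $x$ belonged to no $D_k$, then $e_k(x)\to0$, and hence $P_s(x)=o(s^{-n/2})$. This contradiction proves the claim.

Lemma 3.2, applied to $D_1,\dots,D_N$, now gives
$$\limsup_{\varepsilon\to0}\theta(\varepsilon)\le(T-T_0)\,\nu(D)+T\,\nu\big(D\setminus(D_1\cup\dots\cup D_N)\big).$$
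Letting first $N\to\infty$ and then $T_0\to T$ proves (S2). Theorem 2.5 gives the convergence. ∎

## Appendix A. Proof of Lemma 3.2

We use the classical device of shifting the noise along a single Cameron–Martin direction. After rescaling $h$ and $c$, we may write $h=\sum_k\gamma_kh_k$ as a finite sum with $\sum_k\gamma_k^2=1$.

Fix $s<T_0$ for which (3.6) holds, and let $0<l\le s$. Put
$$\psi(r)=\min\Big\{1,\frac{(r-s+l)^+}{l}\Big\},\qquad\xi=\sum_k\gamma_k\big(W_k(s)-W_k(s-l)\big),\qquad W_k^0=W_k-\gamma_k\xi\psi .$$
The variable $\xi$ is Gaussian with variance $l$. It is uncorrelated with $W^0$, hence independent of it. Moreover, $W^0=W$ up to time $s-l$.

Let $\tau_a$ be the transformation of $\Omega$ that fixes $W^0$ and replaces $\xi$ by $\xi+a$. It preserves null sets, and
$$Z(r)\circ\tau_a-Z(r)=\frac al\int_{s-l}^rS(r-r')h\,dr'\qquad(s-l\le r\le s).$$

The difference $Y=\bar y\circ\tau_a-\bar y$ vanishes up to time $s-l$. By (3.5) and (3.6),
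$$\|\bar u(r)\circ\tau_a-\bar u(r)\|_{L^2(D)}\le C\|Y(r)\|_H\quad\text{a.e.}$$
The state equation and Gronwall's lemma give $\|Y(r)\|_H\le C|a|$ for $r\le s$. Using the state equation once more, we obtain
$$\|Y(s)-ah\|_H\le|a|\Big(Cl+\sup_{r\le l}\|S(r)h-h\|_H\Big).$$
By (3.5)–(3.7), there is thus $l_0>0$, independent of $s$ and $a$, such that for $l\le l_0$
$$|\bar q(s)\circ\tau_a-\bar q(s)|\ge\frac{c|a|}{2\kappa}\quad\text{a.e. in }\Omega\times D_0.\tag{A.1}$$

Put $a_0=5\kappa\varepsilon/c$ and apply (A.1) with $a=ia_0$ for all integers $i\ne0$. For given $x\in D_0$ and $W^0$, consider the set of values of $\xi$ for which $|\bar q(s,x)-\alpha|\le\varepsilon$. For almost all $(x,W^0)$, this set is disjoint, up to null sets, from each of its translates by $ia_0$. Its Lebesgue measure is therefore at most $a_0$. The same holds with $\beta$ in place of $\alpha$.

The density of $\xi$ is at most $(2\pi l)^{-1/2}$. Hence
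$$\mathbb P\big(d(s,x)\le\varepsilon\,\big|\,\mathfrak F_{s-l}\big)\le C\varepsilon\,l^{-1/2}\quad\text{for a.e. }x\in D_0 .$$
Given $t<s$, choose $l=\min\{l_0,s-t\}$ and apply $\mathbb E_t$. Integration over $(t,T_0)\times D_0$ completes the proof. ∎
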